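# Exact Minimax Rates for Learning the Heat Equation from Labels, Derivatives and a Noisy Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a solution of the heat equation can be learned from $n$ random time snapshots with $m$ random points each. For a source of parabolic smoothness $2s$, exact solution and derivative labels, and noisy source samples, Zhou, Chen and Teng give the squared $H^1_tH^1_x$ error $N^{-(4s-2)/(4s+d)}$ up to logarithms, where $N=nm$ and $n\asymp m^{2/d}$. We determine the minimax risk up to constants for all $n$ and $m$, on every bounded Lipschitz domain, with an arbitrary noise level for each of the six kinds of data they use. In their model the risk is $n^{-(2s-1)}+N^{-(4s-2)/(d+2)}$. For their design this is polynomially smaller than both their upper bound and their stated lower bound. A polynomial gain persists when every label carries unit noise. The risk then has a phase transition at $d=2s-1$ and an additional term caused by aliasing between snapshots.

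## 1 Introduction

A field that evolves by a partial differential equation is often measured in snapshots, at scattered points and finitely many instants. The measurements may concern the field, its derivatives or its forcing, and their accuracies can differ greatly. We ask how well such data determine the solution $u^*$ of

$$
\partial_tu-\Delta u=f\ \text{ in }\Omega_T=\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=u_0. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $u_0$ is known and $f$ is unknown.

Fix an integer $s\ge1$. Let $\mathcal H$ consist of the $u\in L^2(0,T;H^1_0(\Omega))$ for which the following norm is finite, and assume $u^*\in\mathcal U$, where

$$
\|u\|_{\mathcal H}^2=\sum_{p=0}^{s+1}\|\partial_t^pu\|^2_{L^2_tH_x^{2s+2-2p}},\qquad \mathcal U=\{u\in\mathcal H:\ \|u\|_{\mathcal H}\le R,\ u(\cdot,0)=u_0\}.
$$

The times $t_1,\dots,t_n\in(0,T)$ and the points $X_{1j},\dots,X_{mj}\in\Omega$ are independent and uniform. Put $N=nm$ and $Z_{ij}=(X_{ij},t_j)$. We observe

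$$
Y^c_{ij}=D_cu^*(Z_{ij})+\sigma_c\varepsilon^c_{ij} \tag{1.2}
$$

with independent standard Gaussian errors, through six *channels* $c$:

| $c$ | $0$ | $x$ | $t$ | $xt$ | $f$ | $tt$ |
|---|---|---|---|---|---|---|
| $D_c$ | identity | $\nabla$ | $\partial_t$ | $\nabla\partial_t$ | $\partial_t-\Delta$ | $\partial_t^2$ |
| $(p_c,q_c)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ | $(0,2)$ | $(2,0)$ |
| $k_c=2p_c+q_c$ | 0 | 1 | 2 | 3 | 2 | 4 |

The levels $\sigma_c\in[0,\infty]$ are known, and $\sigma_c=\infty$ means that the channel is not observed. We write $\mathcal C$ for the first five channels. The minimax risk is

$$
\mathcal R=\inf_{\hat u}\sup_{u^*\in\mathcal U}\mathbb E\|\hat u-u^*\|^2_{H^1_tH^1_x},\qquad H^1_tH^1_x=H^1(0,T;H^1(\Omega)).
$$

Zhou, Chen and Teng (2026), cited below as ZCT, treat the case $\sigma_f=1$ with all other channels exact. Their assumptions bound the terms $p\le s$ of $\|u^*\|_{\mathcal H}$ and the norms $\|\partial_t^pf\|_{L^2_tH^{2s-2p}_x}$ for $0\le p\le s$. Since $\partial_t^{s+1}u^*=\partial_t^s(\Delta u^*+f)$, this is our class up to a change of radius. Their main result, Theorem 3.1, concerns an energy-guided estimator and requires $n\asymp m^{2/d}$. With the best tuning, its bound is a power of $\log N$ times

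$$
N^{-\frac{4s-2}{4s+d}}. \tag{1.3}
$$

### 1.1 Our Contribution

**The exact minimax risk.** Theorems 3.1 and 3.2 determine $\mathcal R$ up to factors depending only on $d,s,\Omega,T$. They hold for all $n,m,R$ and all six noise levels, with no relation between $s$ and $d$.

**A faster rate in the original model.** With exact labels, $\mathcal R\asymp R^2\big(n^{-(2s-1)}+N^{-(4s-2)/(d+2)}\big)$. For the design of ZCT, this replaces the denominator $4s+d$ in (1.3) by $d+2$ and removes the logarithm. It also shows that their lower bound does not hold for estimators that see the labels (Remark 3.4).

**A faster rate without exact labels.** If all six channels have unit noise, the risk for their design is still polynomially smaller than (1.3). Corollary 3.5 gives it in closed form for all $n,m$. The gain comes from using different channels at different space-time frequencies.

### 1.2 Relevant Work

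**Physics-Informed Learning.** Lu et al. (2022) obtain minimax rates for elliptic equations with a noisy source. Brogat-Motte et al. (2026) give upper bounds for kernel methods that combine values with differential data. Doumèche (2026) finds $L^2$ minimax rates under approximate elliptic and hyperbolic constraints. These works use independent design points and do not treat (1.2).

**Recovery from Exact Samples.** Krieg, Novak and Sonnleitner (2022) show that independent points are optimal for recovering continuous isotropic Sobolev functions. For $m=1$, our exact-label exponent is the parabolic analogue of theirs. DeVore et al. (2025) connect the noisy and noiseless rates for function values. Our pilot estimator adapts the multilevel Monte Carlo scheme of Krieg (2019), which refines Wasilkowski and Woźniakowski (2007). We then apply classical control variates. Hiding bumps between sample points goes back to Bakhvalov (1959).

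**Derivative Data and Two-Level Designs.** Hall and Yatchew (2007) and Dai (2022) show that derivative data can accelerate estimation. Cai and Yuan (2011) find transitions between two sample sizes in functional data. Pathak, Wainwright and Xiao (2024) characterize minimax risk over ellipsoids by a variational formula. Our keep-or-discard rule follows Donoho, Liu and MacGibbon (1990). Measuring in one basis and reconstructing in another is the idea of generalized sampling (Adcock and Hansen, 2012). The main new ingredients are Proposition 2.1 and the matching aliasing bounds in Lemmas B.2 and B.3.

## 2 Method

We take $T=1$ and give $\Omega$ the uniform probability measure. Parabolic rescaling reduces the general case to this one at the price of constants. "Dyadic" means belonging to $\{1,2,4,\dots\}$.

### 2.1 Design of a Stable Loss Function

Define the resolution of the design and the effective noise levels by

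$$
J=\min\{n^{1/2},N^{1/(d+2)}\},\qquad \nu_c=\frac{\sigma_c^2}{R^2N}\ \ (c\in\mathcal C),\qquad \nu_{tt}=\frac{\sigma_{tt}^2/R^2+J^{4-4s}}N .
$$

Let $K$ be a dyadic spatial frequency and $L$ a temporal frequency, dyadic or zero. Put $\bar L=\max(L,1)$. Set $b_c(K,L)=L^{1-p_c}K^{1-q_c}$ for $c\in\mathcal C\setminus\{f\}$, and $b_f(K,L)=\min(L/K,K)$. The variances of estimating these frequencies from the best channel in $\mathcal C$, and from channel $tt$, will be

$$
V(K,L)=\bar LK^d\min_{c\in\mathcal C}\nu_cb_c(K,\bar L)^2,\qquad W(K,L)=\frac{\nu_{tt}K^{d+2}}L,\quad W(K,0)=\infty.
$$

For a target error $\mu\ge J^{2-4s}$, call $(K,L)$

- *active* if $\bar L^2K^{-4s-2}>\mu$, so that these frequencies are too large to discard;
- *aliased* if $L\mu<n^{1-2s}K^2$, so that there are too few snapshots to integrate $\partial_t^2u^*$ accurately.

Let $C_\mu(K,L)$ equal $V$ for aliased pairs and $\min(V,W)$ otherwise. A *block* is a pair with $L\le K^2$. Define

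$$
S(\mu)=\sum_{\text{active blocks}}C_\mu(K,L),\qquad \Psi=\inf\{\mu\ge J^{2-4s}:\ S(\mu)\le\mu\}. \tag{2.1}
$$

The sum has finitely many terms, is nonincreasing in $\mu$, and vanishes for $\mu\ge1$. Hence $\Psi\le1$.

Let $(\lambda_k,e_k)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$, and put

$$
\Lambda_K=\{k:K^2/4<\lambda_k/\lambda_1\le K^2\},\qquad u_k(t)=\langle u(\cdot,t),e_k\rangle,\qquad y_k(u)=\sqrt{\lambda_k}\,u_k'.
$$

Take a basis $\pi_1,\dots,\pi_s$ of the polynomials of degree less than $s$, and $\tilde\pi_j\in C_c^\infty(0,1)$ with $\int\pi_i\tilde\pi_j=\delta_{ij}$. Let $P_1v=\sum_i\pi_i\int v\tilde\pi_i$. Let $P_L$ apply the rescaled $P_1$ on each of $L$ equal subintervals of $(0,1)$.

Now fix $\mu\in[J^{2-4s},1)$, and let $K_*$ be the largest dyadic number with $K_*^{2-4s}>\mu$. Then $K_*\asymp\mu^{-1/(4s-2)}$ and $K_*<J$. For $K\le K_*$, consider the $L\le K_*^2$ for which $(K,L)$ is active; $L=K^2$ is one. Call such an $L$ *low* if $C_\mu=V$, and *high* if $C_\mu=W<V$. Monotonicity in $L$ shows that the low values precede the high ones. Define $L_K$ and $T_K$ as follows.

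| Case | $L_K$ | $T_K$ |
|---|---|---|
| (a) no low value | smallest high value | $I-P_{L_K}$ |
| (b) both kinds | smallest high value | $I$ |
| (c) no high value | $K_*^2$ | $P_{L_K}$ |

Let $\mathcal Tu$ be the family of functions $T_Ky_k(u)$, for $K\le K_*$ and $k\in\Lambda_K$, with the $\ell^2(L^2)$ norm. Our population loss is $\|\mathcal Tu-\mathcal Tu^*\|^2$.

**Proposition 2.1 (Stability estimate).** *Every $w\in\mathcal H$ with $w(\cdot,0)=0$ satisfies*

$$
\|w\|^2_{H^1_tH^1_x}\lesssim\|\mathcal Tw\|^2+\mu\|w\|_{\mathcal H}^2 .
$$

No boundary condition is imposed on $\Delta w$, so the eigenfunction expansion of $w$ may converge slowly. For this reason we fit within $\mathcal U$ and do not output a truncated series.

### 2.2 Empirical Loss Minimization

We estimate $P_{L_K}y_k(u^*)$ from the channel attaining $V(K,L_K)$, and $(I-P_{L_K})y_k(u^*)$ from channel $tt$. Appendix B.2 gives the formulas.

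**Proposition 2.2.** *If $S(\mu)\le\mu$, there is a statistic $\hat y$, affine in the responses, with $\mathbb E\|\hat y-\mathcal Tu^*\|^2\lesssim R^2\mu$ for every $u^*\in\mathcal U$.*

Take $\mu=2\Psi$. Our estimator $\hat u$ is the first element of a fixed dense sequence in $\mathcal U$ that satisfies

$$
\|\mathcal T\hat u-\hat y\|^2\le\inf_{u\in\mathcal U}\|\mathcal Tu-\hat y\|^2+R^2\mu. \tag{2.2}
$$

If $\mu\ge1$, let $\hat u$ be any fixed element of $\mathcal U$.

## 3 Theoretical Results

### 3.1 Estimation Error Bounds

**Theorem 3.1 (Convergence rate).** *For all integers $d,s,n,m\ge1$, all $R>0$ and all noise levels in $[0,\infty]$,*

$$
\sup_{u^*\in\mathcal U}\mathbb E\|\hat u-u^*\|^2_{H^1_tH^1_x}\lesssim R^2\Psi .
$$

A lower bound needs $\mathcal U$ to be nondegenerate. From now on, all lower bounds assume that some $\bar u\in\mathcal U$ has $\|\bar u\|_{\mathcal H}\le R/2$. This holds, for example, when $u_0=0$.

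**Theorem 3.2 (Lower bound on estimation error).** *For the same range of parameters, $\mathcal R\gtrsim R^2\Psi$.*

The constants in both theorems depend only on $d,s,\Omega,T$. We now evaluate $\Psi$ in the principal cases.

**Corollary 3.3.** *(i) If $\sigma_c=0$ for some $c\in\mathcal C$, as in the model of ZCT, then whatever the other levels are,*

$$
\mathcal R\asymp R^2\Big(n^{-(2s-1)}+N^{-\frac{4s-2}{d+2}}\Big). \tag{3.1}
$$

*(ii) If $\sigma_{tt}=\infty$, then*

$$
\mathcal R\asymp R^2\Big(n^{-(2s-1)}+N^{-\frac{4s-2}{d+2}}+1\wedge\min_{c\in\mathcal C}\nu_c^{\frac{4s-2}{4s+d+6-2k_c}}\Big).
$$

**Remark 3.4.** Theorem 3.3 of ZCT states (1.3) as a minimax lower bound. Its proof computes the Kullback–Leibler divergence of the source samples only and omits the exact labels. When $n\asymp m^{2/d}$, the two terms in (3.1) have the same order and are polynomially smaller than (1.3). So that lower bound fails for the full data set. Moreover, exact values of $u^*$ alone attain (3.1), for every $s$ and $d$. Part (ii) identifies a model in which (1.3) is the true rate for this design: the five channels in $\mathcal C$ have unit noise and $\partial_t^2u^*$ is withheld.

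**Corollary 3.5 (Every channel noisy).** *Let all six noise levels equal one, and let $N\ge2$. With constants also depending on $R$,*

$$
\mathcal R\asymp n^{-(2s-1)}+\min\Big\{(Nn^{2s+d+1})^{-\frac{4s-2}{8s+3d+2}},\ (Nn^{6s+d+1})^{-\frac{4s-2}{16s+3d+4}}\Big\}+\Phi(N), \tag{3.2}
$$

*where*

$$
\Phi(N)=\begin{cases}N^{-4s/(4s+d+1)},&d<2s-1,\\ (\log N/N)^{2/3},&d=2s-1,\\ N^{-(4s-2)/(4s+d-2)},&d>2s-1.\end{cases}
$$

*If only $f$ and $\partial_t^2u^*$ are observed, both with unit noise, the same formula holds with the minimum replaced by its second entry.*

**Remark 3.6.** The term $\Phi(N)$ is always polynomially smaller than (1.3). At $n=N^{2/(4s+d)}$, both $n^{-(2s-1)}$ and the first entry of the minimum equal (1.3). Hence (3.2) improves polynomially on (1.3) whenever $n\ge N^\gamma$ with $\gamma>2/(4s+d)$. This includes the design of ZCT, where $n\asymp N^{2/(d+2)}$. The middle term can dominate: for that design and $s=1$, it is of order $N^{-\frac2{d+2}\cdot\frac{3d+8}{3d+10}}$.

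### 3.2 Excess Risk Bounds

For $\epsilon,\beta>0$, the population loss of ZCT is $L_{\epsilon,\beta}(u)=\|u-u^*\|^2_{H^1_tH^1_x}+\beta\mathcal E(u)$, where

$$
\mathcal E(u)=\int_{\Omega_T}e^{-t/\epsilon}\Big(\frac{u_t^2}2+\frac{|\nabla u|^2}{2\epsilon}-\frac{fu}\epsilon+uu^*_{tt}\Big)-e^{-T/\epsilon}\int_\Omega(uu_t^*)(\cdot,T).
$$

**Corollary 3.7.** *Over $\mathcal U$-valued estimators, the minimax value of $\mathbb E[L_{\epsilon,\beta}(\hat u)-L_{\epsilon,\beta}(u^*)]$ lies between constant multiples of $R^2\Psi$ and $(1+\beta+\beta/\epsilon)R^2\Psi$.*

Thus the excess risk bound in their Theorem 3.4 improves in the same way.

## 4 Examples

Take $d=3$, $s=2$ and $n\asymp m^{2/3}$, so that (1.3) is $N^{-6/11}$. The results above give the following orders.

| Data | Minimax risk |
|---|---|
| exact $u^*$, with or without other channels | $N^{-6/5}$ |
| all six channels, unit noise | $(\log N/N)^{2/3}$ |
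| $f$ and $\partial_t^2u^*$, unit noise | $(\log N/N)^{2/3}$ |
| $f$ alone, unit noise | $N^{-6/13}$ |
| $u^*$ alone, unit noise | $N^{-6/17}$ |
| $\partial_t^2u^*$ alone | $1$ |

## 5 Discussion

The value of the source samples depends on what else is observed. They do not change the rate when exact labels are available. Combined with noisy second time derivatives, they give a rate that neither channel attains alone.

Our upper bound concerns the estimator (2.2), which uses $s$, $R$ and the noise levels. We make no claim that the energy-guided estimator attains it. Adaptation and efficient computation remain open.

# Appendix

## A Notations and Assumptions

We write $a=2s+2$, $\|\cdot\|$ for $L^2$ norms, and $\mathcal H_0=\{w\in\mathcal H:w(\cdot,0)=0\}$. Dividing the data by $R$, we assume $R=1$. Each $Z_{ij}$ has a density, so the law of (1.2) is well defined even when $D_cu^*$ is only in $L^2$.

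For $w\in\mathcal H$, we have $w_t\in L^2(0,1;H^{2s}\cap H^1_0)$. The Poincaré inequalities in $x$ and $t$ give

$$
\|w\|^2_{H^1_tH^1_x}\asymp\|\nabla w_t\|^2=\sum_k\|y_k(w)\|^2\qquad(w\in\mathcal H_0). \tag{A.1}
$$

## B Proof of Main Results

### B.1 Stability of the loss

*Proof of Proposition 2.1.* Put $X=\|\nabla w_t\|^2$ and $M=\mu\|w\|^2_{\mathcal H}$. The operator $\mathcal T$ discards three parts of $(y_k(w))_k$, which we bound in turn.

**Step 1: high spatial frequencies.** Let $\theta_1=1/(2s-1)$, so that $K_*^{-2}\asymp\mu^{\theta_1}$. Lemma C.1(a) with $r=2s-1$ and Hölder's inequality in $t$ give

$$
\sum_{K>K_*}\sum_{k\in\Lambda_K}\|y_k\|^2\lesssim K_*^{-2}\|\Delta w_t\|^2\lesssim X^{1-\theta_1}M^{\theta_1}.
$$

**Step 2: high temporal frequencies in case (c).** By Lemma C.2, the sum of $\|(I-P_{K_*^2})y_k\|^2$ over these $k$ is at most a constant times $K_*^{2-4s}\|\partial_t^{s+1}w\|^2\lesssim M$.

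**Step 3: low temporal frequencies in case (a).** The value $L=0$ is always aliased, so it cannot be high. In case (a) it is therefore inactive, and so is $L=1$. Thus $L_K\ge2$ and $(K,L_K/2)$ is inactive, which means $L_K^2\le4\mu K^{4s+2}$. With $\theta_2=1/(2s+1)$, we get $L_K^{2\theta_2}\lesssim\mu^{\theta_2}\lambda_k$ for $k\in\Lambda_K$.

Expand $w=\sqrt2\sum_j\phi_j(x)\sin\omega_jt$ with $\omega_j=(j-\frac12)\pi$. Since $w(\cdot,0)=0$ and $\cos\omega_j=0$, integration by parts gives $w_t=\sqrt2\sum_j\omega_j\phi_j\cos\omega_jt$. Hence

$$
\sum_j\omega_j^2\|\nabla\phi_j\|^2=X,\qquad \sum_j\|\phi_j\|^2_{H^a}\le\|w\|^2_{\mathcal H}.
$$

Split $w_k$ into the terms with $\omega_j\le L$ and those with $\omega_j>L$. The first two bounds of Lemma C.2 then give

$$
\|P_Lw_k'\|^2\lesssim\sum_j\min(\omega_j,L)^2\langle\phi_j,e_k\rangle^2\le L^{2\theta_2}\sum_j\omega_j^{2-2\theta_2}\langle\phi_j,e_k\rangle^2.
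$$

By Lemma C.1(a) with $r=2s+1$ and Hölder's inequality in $j$,

$$
\sum_{K\text{ in case (a)}}\sum_{k\in\Lambda_K}\|P_{L_K}y_k\|^2\lesssim\mu^{\theta_2}\sum_j\omega_j^{2-2\theta_2}\|\Delta\phi_j\|^2\lesssim X^{1-\theta_2}M^{\theta_2}.
$$

Altogether, $X\lesssim\|\mathcal Tw\|^2+M+X^{1-\theta_1}M^{\theta_1}+X^{1-\theta_2}M^{\theta_2}$. Young's inequality and (A.1) finish the proof. ∎

### B.2 Upper bound on estimation error

Let $\epsilon_0\le1/6$ be a small constant, chosen below. If $J<1/\epsilon_0$, then $\mu\gtrsim1$ and Proposition 2.2 holds with $\hat y=0$. We therefore assume $J\ge1/\epsilon_0$.

**Lemma B.1 (Pilot estimator).** *Let $c$ be any observed channel and $g=D_cu^*$. From at most $n/3$ snapshots one can compute a linear estimator $\hat g=g+r+z$ such that, for all deterministic $\zeta\in L^2$,*

$$
\mathbb E\|r\|^2\lesssim J^{2k_c-2a},\qquad \mathbb E\langle z,\zeta\rangle^2\lesssim\frac{\sigma_c^2}N\|\zeta\|^2,\qquad \mathbb E\|z\|^2\lesssim\sigma_c^2 .
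$$

*Proof.* Let $\Pi_\ell=\Pi^x_\ell\otimes\Pi^t_\ell$, with the projections of Lemma C.1(c). We use the same symbols for their kernels. First,

$$
\|g-\Pi_\ell g\|^2\lesssim4^{-\ell(a-k_c)}. \tag{B.1}
$$

For the spatial projection this follows from $g\in L^2_tH_x^{a-k_c}$. For the temporal projection and even $k_c$, it follows from $\partial_t^{(a-k_c)/2}g\in L^2$. For odd $k_c$, we have $g=\nabla v$ with $v\in\{u^*,u^*_t\}$, and we use

$$
\|\nabla(I-\Pi^t_\ell)v\|^2\le\|(I-\Pi^t_\ell)v\|\,\|(I-\Pi^t_\ell)\Delta v\|\lesssim2^{-\ell(a-k_c+1)}2^{-\ell(a-k_c-1)}.
$$

From here on, vector channels are treated componentwise.

Choose $\ell_*$ with $\epsilon_0J/2<2^{\ell_*}\le\epsilon_0J$. For $0\le\ell\le\ell_*$, take disjoint batches of $n_\ell=\lfloor2^{\ell-\ell_*}n/6\rfloor\ge2^{\ell-\ell_*}n/12$ snapshots. Summing over batch $\ell$, define

$$
\hat\Pi_\ell h=\frac1{n_\ell m}\sum_{i,j}h(Z_{ij})\Pi_\ell(\cdot,Z_{ij}).
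$$

Define $\hat\Pi_\ell Y$ and $\hat\Pi_\ell\varepsilon$ in the same way. Lemmas C.1(c) and C.3 give

$$
\mathbb E\|(\hat\Pi_\ell-\Pi_\ell)h\|^2\le C\Big(\frac{2^{\ell(d+2)}}{n_\ell m}+\frac{4^\ell}{n_\ell}\Big)\|h\|^2\le\kappa\|h\|^2,\qquad\kappa=24C\epsilon_0^2.
$$

Choose $\epsilon_0$ so that $\kappa\le4^{-a}/2$. Starting from $\hat g_{-1}=0$, set

$$
\hat g_\ell=\Pi_\ell\hat g_{\ell-1}+\hat\Pi_\ell(Y-\hat g_{\ell-1}).
$$

Then $\hat g_\ell=g+r_\ell+z_\ell$, where $r_{-1}=-g$, $z_{-1}=0$ and

$$
r_\ell=(\Pi_\ell g-g)+(\Pi_\ell-\hat\Pi_\ell)r_{\ell-1},\qquad z_\ell=(\Pi_\ell-\hat\Pi_\ell)z_{\ell-1}+\sigma_c\hat\Pi_\ell\varepsilon .
$$

By (B.1) and orthogonality, $\mathbb E\|r_\ell\|^2\le C'4^{-\ell(a-k_c)}+\kappa\mathbb E\|r_{\ell-1}\|^2$. Induction gives $\mathbb E\|r_\ell\|^2\lesssim4^{-\ell(a-k_c)}$.

Let $\gamma_\ell=\sup_{\|\zeta\|=1}\mathbb E\langle z_\ell,\zeta\rangle^2$. Since $z_{\ell-1}$ lies in the range of $\Pi_{\ell-1}$, testing it against the kernels gives

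$$
\mathbb Ez_{\ell-1}(x,t)^2\le C2^{\ell(d+2)}\gamma_{\ell-1},\qquad \mathbb E\langle z_{\ell-1}(\cdot,t),\phi\rangle^2\le C4^\ell\gamma_{\ell-1}\|\phi\|^2 .
$$

Apply Lemma C.3 to $z_{\ell-1}\Pi_\ell\zeta$, conditionally on the earlier batches. The new noise is centered and independent, so

$$
\gamma_\ell\le\kappa\gamma_{\ell-1}+\frac{\sigma_c^2}{n_\ell m},\qquad\text{and hence}\qquad\gamma_\ell\lesssim2^{\ell_*-\ell}\frac{\sigma_c^2}N.
$$

Take $\hat g=\hat g_{\ell_*}$. The last assertion follows because $\Pi_{\ell_*}$ has rank $\lesssim J^{d+2}\le N$. ∎

**Lemma B.2 (Integrating the second time derivative).** *Suppose $\sigma_{tt}<\infty$. For dyadic $K,L$ there are linear estimators $\hat v_k$ with*

$$
\mathbb E\sum_{k\in\Lambda_K}\|\hat v_k-(I-P_L)y_k(u^*)\|^2\lesssim W(K,L)+\frac{n^{1-2s}K^2}LM_K,
$$

*where $M_K=\sum_{k\in\Lambda_K}\|(u^*_k)''\|^2_{H^{s-1}(0,1)}$ satisfies $\sum_KM_K\le1$.*

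*Proof.* Put $\mathbf e=(e_k)_{k\in\Lambda_K}$ and $h=((u^*_k)'')_{k\in\Lambda_K}$.

**Step 1: averaging within a snapshot.** Let $\hat g$ be the pilot for $g=\partial_t^2u^*$. For each unused snapshot, set

$$
U_j=\int_\Omega\hat g(x,t_j)\mathbf e(x)\,dx+\frac1m\sum_i\big(Y^{tt}_{ij}-\hat g(Z_{ij})\big)\mathbf e(X_{ij}).
$$

Given $\hat g$, the pairs $(t_j,U_j)$ are i.i.d. and $\mathbb E[U_j\mid t_j]=h(t_j)$. Let $\varsigma^2=\mathbb E[|U_j-h(t_j)|^2\mid\hat g]$. Lemma C.1(b) gives $\varsigma^2\lesssim K^d(\sigma_{tt}^2+\|\hat g-g\|^2)/m$. By Lemma B.1, $\mathbb E\varsigma^2\lesssim n\nu_{tt}K^d$.

**Step 2: regression in time.** Take new batches of sizes $n_\ell$ as before, now with $\epsilon_0\sqrt n/2<2^{\ell_*}\le\epsilon_0\sqrt n$. Starting from $\hat h_{-1}=0$, put

$$
\hat h_\ell=\Pi^t_\ell\hat h_{\ell-1}+\frac1{n_\ell}\sum_j\big(U_j-\hat h_{\ell-1}(t_j)\big)\Pi^t_\ell(\cdot,t_j).
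$$

Its mean given the earlier batches is $\Pi_\ell^th$, and $\Pi^t_\ell(t,t)/n_\ell\le\kappa$. Therefore

$$
\mathbb E\|\hat h_\ell-h\|^2\le C'16^{-\ell(s-1)}M_K+\kappa\big(\mathbb E\|\hat h_{\ell-1}-h\|^2+\mathbb E\varsigma^2\big).
$$

By induction, $\hat h=\hat h_{\ell_*}$ satisfies $\mathbb E\|\hat h-h\|^2\lesssim n^{2-2s}M_K+\mathbb E\varsigma^2$.

**Step 3: debiasing.** Let $G_L$ be the kernel of Lemma C.2. With the remaining $n'\ge n/3$ snapshots, form

$$
G_L\hat h+\frac1{n'}\sum_jG_L(\cdot,t_j)\big(U_j-\hat h(t_j)\big).
$$

This is conditionally unbiased for $G_Lh=((I-P_L)(u_k^*)')_k$. Its mean squared error is at most a constant times

$$
\frac{\mathbb E\|\hat h-h\|^2+\mathbb E\varsigma^2}{nL}\lesssim\frac{n^{1-2s}M_K+\nu_{tt}K^d}L .
$$

Multiplying coordinate $k$ by $\sqrt{\lambda_k}\asymp K$ gives $\hat v_k$. ∎

*Proof of Proposition 2.2.* The construction also uses pairs with $K^2<L\le K_*^2$, which are not blocks. They are not aliased, because $\mu\ge n^{1-2s}$. For such a pair, let $K'$ be the smallest dyadic number with $K'^2\ge L$. The block $(K',K'^2)$ is active and not aliased, and the definitions give

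$$
C_\mu(K,L)\le2(K/K')^dC_\mu(K',K'^2).
$$

Each $K'$ arises from at most two values of $L$. Summing over $K<K'$ yields

$$
\sum_{\substack{K\le K_*,\ L\le K_*^2\\ (K,L)\text{ active}}}C_\mu(K,L)\lesssim S(\mu)\le\mu. \tag{B.2}
$$

In cases (a) and (b), estimate $(I-P_{L_K})y_k$ by Lemma B.2. As $L_K$ is high, it is not aliased, and the error for this $K$ is $\lesssim C_\mu(K,L_K)+\mu M_K$. These errors sum to $O(\mu)$.

In cases (b) and (c), we must estimate $P_{L_K}y_k$. Either $L_K$ or its predecessor in $0,1,2,4,\dots$ is low, and $V$ grows by a factor of at most $8$ in one step. By (B.2), the sum of $V(K,L_K)$ over these $K$ is $O(\mu)$.

Write $L=L_K$, let $c$ attain the minimum in $V(K,L)$, and put $g=D_cu^*$. Let $g_k(t)$ be the coefficient of $g(\cdot,t)$ against $e_k$ for scalar channels. For vector channels, use the orthonormal system $\nabla e_k/\sqrt{\lambda_k}$. With $\lambda=\lambda_k$, the function $P_Ly_k$ equals

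$$
\sqrt\lambda P_L\partial_tg_k,\qquad P_L\partial_tg_k,\qquad\sqrt\lambda P_Lg_k,\qquad P_Lg_k
$$

for $c=0,x,t,xt$ respectively.

For $c=f$, Duhamel's formula gives $u_k^*=e^{-\lambda t}\langle u_0,e_k\rangle+E_\lambda g_k$, where $E_\lambda v(t)=\int_0^te^{-\lambda(t-t')}v(t')\,dt'$. So $P_Ly_k$ is a known function plus $\sqrt\lambda P_L\partial_tE_\lambda g_k$. Here $\|E_\lambda\|\le1/\lambda$ and $\|\partial_tE_\lambda\|=\|I-\lambda E_\lambda\|\le2$.

In every case, Lemma C.2 shows that $P_Ly_k$ is a known function plus $A_kg_k$, where

$$
\operatorname{rank}A_k\le sL,\qquad \|A_k\|\lesssim b_c(K,L)\le J^{3-k_c}.
$$

Replace $g$ by its pilot $g+r+z$. By Bessel's inequality, the contribution of $r$, summed over all $K$ that use channel $c$, is $\lesssim J^{6-2k_c}\mathbb E\|r\|^2\lesssim J^{2-4s}\le\mu$. The singular value decomposition of $A_k$ gives $\mathbb E\|A_kz_k\|^2\lesssim Lb_c^2\nu_c$, where $z_k$ is the corresponding coefficient of $z$. Summing over the $O(K^d)$ indices in $\Lambda_K$ gives $O(V(K,L))$. The total error is $O(\mu)$. ∎

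*Proof of Theorem 3.1.* The case $\mu=2\Psi\ge1$ is immediate. Otherwise $S(\mu)\le\mu$ by monotonicity. By (2.2), $\|\mathcal T(\hat u-u^*)\|^2\le4\|\hat y-\mathcal Tu^*\|^2+2\mu$. Apply Proposition 2.1 to $\hat u-u^*$, whose $\mathcal H$ norm is at most $2$, and then Proposition 2.2. ∎

### B.3 Lower bound on estimation error

We apply Lemma C.4 to several families of bumps. Fix a closed cube in $\Omega$ and use coordinates in which it is $[0,1]^d$. This changes norms and derivatives by constant factors. The sampling probability of a subset of the cube is at most its volume.

Let $\varphi$ be the B-spline with knots $0,1/r,\dots,1$, where $r=2s+4$. It is $C^{2s+2}$, supported in $[0,1]$ and positive inside. A *cell* of the block $(K,L)$ is a set $Q=I\times I'$, where $I$ is a dyadic cube of side $1/K$ and $I'$ is a dyadic interval of length $1/\bar L$.

Let $\varphi_I$ be the tensor product of $\varphi$ rescaled to $I$. Let $\vartheta_Q$ be $\varphi$ rescaled to $I'$ if $L\ge1$, and let $\vartheta_Q(t)=t$ if $L=0$. Put $\psi_Q=\varphi_I\vartheta_Q\in\mathcal H_0$.

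Let $H_Q$ be $|Q|^{-1/2}1_Q$ times the Haar sign in $x_1$ and, if $L\ge1$, the Haar sign in $t$. The $H_Q$ are orthonormal across all blocks. Hence the functionals $F_Q(w)=\int H_Q\,\partial_{x_1}\partial_tw$ satisfy $\sum_QF_Q(w)^2\lesssim\|w\|^2_{H^1_tH^1_x}$. Scaling and $\bar L\le K^2$ give

$$
F_Q(\psi_Q)\asymp K\bar L|Q|^{1/2},\qquad\|\psi_Q\|^2_{\mathcal H}\lesssim K^{2a}|Q|,\qquad\|D_c\psi_Q\|^2\lesssim\bar L^{2p_c}K^{2q_c}|Q|. \tag{B.3}
$$

We will assign a number $\delta=\delta_{K,L}\ge0$ to each block and omit blocks with $\delta=0$. Set $\alpha_Q=\sqrt\delta/(K\bar L)$. Summing over the cells of one block,

$$
\sum_Q\alpha_Q^2F_Q(\psi_Q)^2\asymp\delta,\qquad\sum_Q\alpha_Q^2K^{2a}|Q|=\frac{\delta K^{4s+2}}{\bar L^2}. \tag{B.4}
$$

The last quantity is at most $\delta/\mu$ for an active block. For each cell,

$$
\sum_{c\in\mathcal C}N\sigma_c^{-2}\alpha_Q^2\bar L^{2p_c}K^{2q_c}|Q|\le\frac{5\delta}{V(K,L)}. \tag{B.5}
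$$

The next lemma shows that unresolved oscillations act as noise in channel $tt$, even when that channel is exact.

**Lemma B.3 (Aliasing).** *There is a constant $\epsilon_1\in(0,1)$ with the following property. Let $K',L'$ be dyadic, with $K'^2\le L'$ and $L'\ge\min(n,N/K'^d)$. Let $\delta$ be supported on active blocks with $K\le K'$ and $1\le L\le\epsilon_1L'$. Suppose that*

$$
\sum\delta_{K,L}\le\mu,\qquad\delta_{K,L}\le V(K,L),\qquad\delta_{K,L}\lesssim\frac{L'^{\,1-2s}}{K'^{\,d}}\cdot\frac{K^{d+2}}L. \tag{B.6}
$$

*Then $\mathcal R\gtrsim\sum\delta_{K,L}$, whatever $\sigma_{tt}$ is.*

*Proof.* **Step 1: the family of functions.** Given values $v=(v_0,\dots,v_{L'})$ with $v_0=0$, interpolate them linearly at the nodes $l/L'$ and extend affinely beyond $[0,1]$. Let $\mathcal Iv$ be the convolution of this function with $\rho_{L'}(t)=L'\rho(L't)$. Here $\rho$ is a fixed smooth even probability density supported in $[-\frac14,\frac14]$. Then $\mathcal Iv(0)=0$ and

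$$
(\mathcal Iv)''=L'\sum_{l=1}^{L'-1}(v_{l+1}-2v_l+v_{l-1})\rho_{L'}(\cdot-l/L'). \tag{B.7}
$$

Call the interval of radius $1/(4L')$ about $l/L'$ the *window* of node $l$. For $1\le l<L'$, let $B_l$ be the image under $\mathcal I$ of the $l$th unit vector. Apply $\mathcal I$ to $\vartheta_Q$ through its nodal values. The result has support of length $\lesssim1/L$. Its $p$th derivative is $O(L^p)$ for $p\le2$ and $O(L^2L'^{\,p-2})$ for $p\ge2$.

Let $\chi_z(x)=\prod_i\varphi(K'x_i-z_i/r)$, for those $z\in\mathbb Z^d$ for which the support lies in the cube. These functions have bounded overlap. Iterating the refinement identity $\varphi(x)=2^{1-r}\sum_{j=0}^r\binom rj\varphi(2x-j/r)$ gives $\varphi_I=\sum_zc_z\chi_z$. The coefficients lie in $[0,1]$, and $O((K'/K)^d)$ of them are nonzero.

In Lemma C.4 we use all the functions

$$
\alpha_Q\varphi_I\,\mathcal I\vartheta_Q\qquad\text{and}\qquad L'^{-a/2}\chi_zB_l .
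$$

There are $O(K'^dL')$ functions of the second kind, each with squared $\mathcal H$ norm $O(K'^{-d}L'^{-1})$. For the first kind, $\|\varphi_I\mathcal I\vartheta_Q\|^2_{\mathcal H}\lesssim(K^{2a}+L^4L'^{\,a-4})|Q|$. By (B.4) and (B.6), their squared norms sum to at most a constant times

$$
\sum_{K\le K',\ 1\le L\le L'}\Big(\frac{\delta_{K,L}}\mu+\frac{K^dL}{K'^dL'}\Big)\lesssim1.
$$

**Step 2: a direction invisible to channel $tt$.** Say that an interior node $l$ is *hit for $z$* if some design point lies in the product of $\operatorname{supp}\chi_z$ and the window of $l$. The nodes $0$ and $L'$ are never hit.

Fix $Q$. Let $\vartheta^z$ agree with $\vartheta_Q$ at the nodes not hit for $z$, and interpolate linearly across each run of hit nodes. Put $\eta^z_l=\vartheta^z_l-\vartheta_Q(l/L')$ and

$$
w_Q=\alpha_Q\sum_zc_z\chi_z\,\mathcal I\vartheta^z=\alpha_Q\varphi_I\,\mathcal I\vartheta_Q+\alpha_Q\sum_{z,l}c_z\eta^z_l\chi_zB_l. \tag{B.8}
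$$

By (B.7), $\partial_t^2w_Q$ vanishes at every design point.

A given snapshot hits a given node for $z$ with probability at most $\min(1,mK'^{-d})/(2L')\le1/(2n)$. The windows are disjoint, so distinct nodes must be hit by distinct snapshots. A union bound shows that $q$ prescribed nodes are all hit with probability at most $2^{-q}$. Conditionally on any one snapshot, the bound is $2^{1-q}$.

If $l$ is not hit, then $\eta_l^z=0$. If it lies in a maximal run of $q$ hit nodes, then $|\eta^z_l|\lesssim q^2(L/L')^2$. Moreover, $\eta^z_l=0$ unless $q\ge d_l:=\operatorname{dist}(l,L'I')$. There are at most $q$ possible runs of length $q$ through $l$. Therefore

$$
\mathbb E(\eta^z_l)^2\lesssim(L/L')^4\sum_{q\ge d_l}q^52^{-q}\lesssim(L/L')^4\,2^{-d_l/2}. \tag{B.9}
$$

The same bound holds conditionally on any one snapshot. Its sum over $l$ is $O((L/L')^3)$.

**Step 3: the cost of this direction.** By (B.6) and (B.9), the coefficient vector $h$ of (B.8) satisfies

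$$
\mathbb E|h|^2\lesssim1+\alpha_Q^2L'^{\,a}(K'/K)^d(L/L')^3=1+\delta\,\frac{L'^{\,2s-1}K'^dL}{K^{d+2}}\lesssim1 .
$$

Let $c\in\mathcal C$. Then $\|D_c(\chi_zB_l)\|^2\lesssim L'^{\,k_c-1}K'^{-d}$. Use bounded overlap, and apply (B.9) conditionally on snapshot $j$. This gives

$$
\mathbb E|D_cw_Q(Z_{ij})|^2\lesssim\alpha_Q^2|Q|\big(L^{2p_c}K^{2q_c}+L^4L'^{\,k_c-4}\big)\lesssim\alpha_Q^2|Q|L^{2p_c}K^{2q_c},
$$

because $k_c\le3$, $L\le L'$ and $L\le K^2$. By (B.5), the quantity $\Gamma_Q$ of Lemma C.4 has $\mathbb E\Gamma_Q\lesssim1$.

**Step 4: its size.** Integrating in $x_1$ and $t$ gives $|F_Q(w)|\lesssim KL|Q|^{1/2}\|w\|_\infty$. By (B.8) and (B.9), $\|\mathbb Ew_Q-\alpha_Q\psi_Q\|_\infty\lesssim\alpha_QL/L'$. For small $\epsilon_1$, (B.3) then yields $\mathbb EF_Q(w_Q)\ge\frac12\alpha_QF_Q(\psi_Q)$. Lemma C.4 and (B.4) finish the proof. ∎

*Proof of Theorem 3.2.* We first show $\mathcal R\gtrsim J^{2-4s}$. Take the block $(K,K^2)$ with $2J\le K<4J$ and $\delta=K^{2-4s}$. Use the functions $\alpha_Q\psi_Q$, whose squared norms sum to $O(1)$ by (B.4). A cell contains a design point with probability at most $nK^{-2}\min(1,mK^{-d})\le\frac12$. Let $w_Q=\alpha_Q\psi_Q$ if the cell is empty, and $w_Q=0$ otherwise. Then $\Gamma_Q\le1$, and Lemma C.4 gives $\mathcal R\gtrsim\delta\asymp J^{2-4s}$.

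We may now assume $\mu:=\Psi/2\ge\epsilon_1^{1-2s}J^{2-4s}$. Then $S(\mu)>\mu$, and every active block has $L\le K^2\le\epsilon_1J^2$. Write $W=W_1+W_2$, according to the two summands $\sigma_{tt}^2/N$ and $J^{4-4s}/N$ of $\nu_{tt}$, with $W_1(K,0)=\infty$. Summing over active blocks, we have $S(\mu)\le S_1+S_2+S_3$, where

$$
S_1=\sum\min(V,W_1),\qquad S_2=\sum_{L\ge1}\min(V,W_2),\qquad S_3=\sum_{L\ge1,\ \text{aliased}}V.
$$

One of these sums exceeds $\mu/3$.

**Case I: $S_1>\mu/3$.** Choose $\delta\le\min(V,W_1)$ with total $\mu/3$. Use the functions $\alpha_Q\psi_Q$ and take $w_Q=\alpha_Q\psi_Q$. By (B.4), their squared norms sum to $O(1)$. Note that $\partial_t^2\psi_Q=0$ when $L=0$. By (B.3) and (B.5), $\mathbb E\Gamma_Q\lesssim1+\delta/V+\delta/W_1\lesssim1$. Lemma C.4 gives $\mathcal R\gtrsim\mu$.

**Case II: $S_2>\mu/3$.** Choose $\delta\le\min(V,W_2)$ with total $\mu/3$. Take dyadic $K'\in[J,2J)$ and $L'=K'^2$. The definition of $J$ gives $L'\ge\min(n,N/K'^d)$ and

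$$
L'^{\,1-2s}K'^{-d}\asymp J^{2-4s-d}\ge J^{4-4s}/N.
$$

Lemma B.3 gives $\mathcal R\gtrsim\mu$.

**Case III: $S_3>\mu/3$.** Put $\tau=n^{1-2s}/\mu\le1$, so that aliased means $L<\tau K^2$. Among the blocks in $S_3$, let $K_0$ be the largest $K$, and let $L_0$ be the largest $L$ for this $K_0$. Then $\tau K_0^2/2\le L_0<\tau K_0^2$. Lemma C.5 gives $V(K_0,L_0)\gtrsim S_3\gtrsim\mu$.

Put $\delta=\min(\mu,V(K_0,L_0))$ on this block alone. Take $K'=K_0$ and dyadic $L'\in[n,2n)$. The last condition in (B.6) holds because $\mu<n^{1-2s}K_0^2/L_0$. Lemma B.3 again gives $\mathcal R\gtrsim\mu$. ∎

### B.4 Explicit rates

Replacing $S$ by a comparable nonincreasing function changes $\Psi$ only by a constant factor. Likewise, the threshold (2.1) for a finite sum of nonincreasing functions is comparable to the sum of their thresholds. Throughout, $J^{2-4s}\le\mu<1$.

*Proof of Corollary 3.3.* In (i), $V=0$, so $\Psi=J^{2-4s}$. In (ii), $C_\mu=V$. All active blocks have $K\le K_*$, the block $(K_*,K_*^2)$ is active, and $V(K,0)=V(K,1)$. Lemma C.5 with $\tau=1$ gives

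$$
S(\mu)\asymp V(K_*,K_*^2)\asymp\min_{c\in\mathcal C}\nu_c\,\mu^{-(d+8-2k_c)/(4s-2)}.
$$

Equating this to $\mu$ proves the claim. ∎

*Proof of Corollary 3.5.* All six $\nu_c$ are of order $1/N$. On blocks,

$$
NV\asymp\min(\bar LK^d,\bar L^3K^{d-2}),\qquad N\min(V,W)\asymp K^{d+1}\min\big((\bar L/K)^3,K/\bar L\big). \tag{B.10}
$$

We have $S\asymp S'+S_3$, where $S'$ is the sum of $\min(V,W)$ over active blocks and $S_3$ is as above. Summing over $\sqrt\mu K^{2s+1}<\bar L\le K^2$ gives

$$
NS'(\mu)\asymp\sum_{K\le K_*}\min\big(K^{d+1},\mu^{-1/2}K^{d+1-2s}\big)\asymp\begin{cases}\mu^{-(d+1)/(4s)},&d<2s-1,\\ \mu^{-1/2}\log(2/\mu),&d=2s-1,\\ \mu^{-d/(4s-2)},&d>2s-1.\end{cases}
$$

Here the two entries of the minimum cross at $K=\mu^{-1/(4s)}$. The threshold of $S'$ is therefore $\Phi(N)$, which dominates $N^{-(4s-2)/(d+2)}$.

For $S_3$, define real numbers by

$$
\tau=\frac{n^{1-2s}}\mu\le1,\qquad K_0=\Big(\frac{\tau^2}\mu\Big)^{\frac1{4s-2}}=n^{-1}\mu^{-\frac3{4s-2}},\qquad L_0=\tau K_0^2 .
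$$

Blocks in $S_3$ have $L<\tau K^2$ and $K<K_0$. Lemma C.5 gives

$$
S_3\lesssim U:=N^{-1}\min(\tau K_0^{d+2},\tau^3K_0^{d+4}).
$$

We claim that also $U\lesssim S$.

- If $L_0\ge128$, choose dyadic $K\in(K_0/8,K_0/4]$ and $L\in[\tau K^2/2,\tau K^2)$. This block is active and aliased, and $V(K,L)\asymp U$.
- If $L_0<128$, put $K_1=\max(K_0,1)$. Then $NU\le\tau^3K_0^{d+4}\lesssim K_1^{d-2}$. Since $K_0^{4s+2}=L_0^2/\mu$, there is an active block $(K,0)$ with $K\asymp K_1$. It has $NV(K,0)\asymp K_1^{d-2}$.

Thus $S\asymp S'+U$. Solving $U=\mu$ gives the minimum in (3.2).

If only $f$ and $\partial_t^2u^*$ are observed, then $NV\asymp\bar L^3K^{d-2}$. The second relation in (B.10) is unchanged, and the same argument applies with $U=N^{-1}\tau^3K_0^{d+4}$. ∎

### B.5 Excess risk bound

*Proof of Corollary 3.7.* We use the identity behind Proposition 2.2 of ZCT. Let $w=u-u^*\in\mathcal H_0$. Since $\int_\Omega(\nabla u^*\cdot\nabla w-fw)=-\int_\Omega u_t^*w$, the part of $\mathcal E(u)-\mathcal E(u^*)$ that is linear in $w$ equals

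$$
\int_{\Omega_T}\partial_t\big(e^{-t/\epsilon}u_t^*w\big)-e^{-T/\epsilon}\int_\Omega(u_t^*w)(\cdot,T)=0.
$$

The excess risk is therefore $\|w\|^2_{H^1_tH^1_x}+\frac\beta2\int_{\Omega_T}e^{-t/\epsilon}(w_t^2+|\nabla w|^2/\epsilon)$. Apply Theorems 3.1 and 3.2. ∎

## C Useful Technical Tools

**Lemma C.1.** *(a) For an integer $r\ge1$ and $\phi\in H^{r+1}(\Omega)\cap H^1_0(\Omega)$,*

$$
\sum_k\lambda_k^2\langle\phi,e_k\rangle^2=\|\Delta\phi\|^2\lesssim\|\nabla\phi\|^{2-2/r}\|\phi\|_{H^{r+1}}^{2/r}.
$$

*(b) We have $\sup_x\sum_{k\in\Lambda_K}e_k(x)^2\lesssim K^d$, and hence $|\Lambda_K|\lesssim K^d$.*

*(c) For $\ell\ge0$, there are orthogonal projections $\Pi^x_\ell$ on $L^2(\Omega)$ and $\Pi^t_\ell$ on $L^2(0,1)$ whose kernels satisfy $\Pi^x_\ell(x,x)\lesssim2^{\ell d}$ and $\Pi^t_\ell(t,t)\lesssim4^\ell$. For integers $0\le r\le a$,*

$$
\|\phi-\Pi^x_\ell\phi\|\lesssim2^{-\ell r}\|\phi\|_{H^r},\qquad\|v-\Pi^t_\ell v\|\lesssim4^{-\ell r}\|v^{(r)}\|.
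$$

*Proof.* (a) The equality follows from Green's formula. For the inequality, apply $\|g\|_{H^1}\lesssim\|g\|^{1-1/r}\|g\|_{H^r}^{1/r}$ (Adams and Fournier, 2003, Theorem 5.2) to $g=\nabla\phi$.

(b) The Dirichlet heat kernel is bounded by the free heat kernel (Davies, 1989, Example 2.1.8). Thus $\sum_ke^{-t\lambda_k}e_k(x)^2\lesssim t^{-d/2}$. Take $t=K^{-2}$.

(c) In space, project onto piecewise polynomials of degree at most $a$ on the Voronoi cells in $\Omega$ of a maximal $2^{-\ell}$-separated set. Each cell lies in a ball of radius $2^{-\ell}$, and these balls have bounded overlap. By the cone condition, each cell also contains a ball of comparable radius. Equivalence of norms on polynomials gives the kernel bound.

For approximation, use a bounded extension $H^r(\Omega)\to H^r(\mathbb R^d)$ (Adams and Fournier, 2003, Theorem 5.24). On a ball $B$ of radius $h$, the Bramble–Hilbert lemma gives a polynomial within $Ch^r|\phi|_{H^r(B)}$ of $\phi$ in $L^2(B)$ (Brenner and Scott, 2008, Lemma 4.3.8). Sum over the balls. In time, use $4^\ell$ equal intervals. ∎

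**Lemma C.2.** *The operator $P_L$ has rank $sL$ and satisfies*

$$
\|P_Lv\|\lesssim\|v\|,\qquad\|P_Lv'\|\lesssim L\|v\|,\qquad\|v-P_Lv\|\lesssim L^{-s}\|v^{(s)}\|.
$$

*In particular, $P_L\partial_t$ extends to $L^2$. For $v\in H^1$, we have $v-P_Lv=G_Lv'$, where the kernel of $G_L$ satisfies $\sup_{t'}\|G_L(\cdot,t')\|^2\lesssim1/L$.*

*Proof.* By scaling, it suffices to prove the three bounds for $L=1$. The first is immediate. The second follows from $\int v'\tilde\pi_i=-\int v\tilde\pi_i'$. The third follows from Taylor's formula, since $P_1$ reproduces polynomials of degree less than $s$.

Finally, write $v=v(0)+\int_0^11_{(t',1)}v'(t')\,dt'$, so that $G_L(\cdot,t')=(I-P_L)1_{(t',1)}$. This function is uniformly bounded and vanishes outside the subinterval containing $t'$. ∎

**Lemma C.3.** *For a square-integrable function $F$ on $\Omega_T$ with values in a Hilbert space, a batch of $n'$ snapshots satisfies*

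$$
\mathbb E\Big\|\frac1{n'm}\sum_{i,j}F(Z_{ij})-\int_{\Omega_T}F\Big\|^2\le\frac1{n'm}\int_{\Omega_T}\|F\|^2+\frac1{n'}\int_0^1\Big\|\int_\Omega F\,dx\Big\|^2dt.
$$

*Proof.* Condition on the times and apply the law of total variance. ∎

**Lemma C.4 (Gaussian lower bound).** *Let $(\psi_b)$ be a finite deterministic family of $C^4$ functions in $\mathcal H_0$ with $\sum_b\|\psi_b\|^2_{\mathcal H}\lesssim1$. Let $(F_Q)$ be finitely many linear functionals with $\sum_QF_Q(w)^2\lesssim\|w\|^2_{H^1_tH^1_x}$. For each $Q$, let $w_Q=\sum_bh^Q_b\psi_b$, where $h^Q$ may depend on the design. Put*

$$
\Gamma_Q=|h^Q|^2+\sum_c\sigma_c^{-2}\sum_{i,j}|D_cw_Q(Z_{ij})|^2,
$$

*summing over all six channels, with $0/0=0$. If $0<\mathbb E\Gamma_Q<\infty$ for every $Q$, then*

$$
\mathcal R\gtrsim\sum_Q\frac{(\mathbb EF_Q(w_Q))^2}{\mathbb E\Gamma_Q}.
$$

*Proof.* Draw $u=\bar u+\kappa_0\sum_b\xi_b\psi_b$ with independent standard Gaussian $\xi_b$, independent of the design and the noise. By Markov's inequality, a small constant $\kappa_0\le1$ gives $\mathbb P(u\notin\mathcal U)\le1/24$.

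Condition on the design, so that $\xi$ and the responses are jointly Gaussian. Set

$$
\Xi_Q=\langle h^Q,\xi\rangle-\kappa_0\sum_{c:\,0<\sigma_c<\infty}\sigma_c^{-1}\sum_{i,j}D_cw_Q(Z_{ij})\cdot\varepsilon^c_{ij}.
$$

This variable is uncorrelated with every response. For exact channels, the reason is that $\Gamma_Q<\infty$ forces $D_cw_Q(Z_{ij})=0$. Hence $\Xi_Q$ is independent of the responses. Its variance is at most $\Gamma_Q$, and its covariance with $F_Q(u)$ is $\kappa_0F_Q(w_Q)$. By Cauchy–Schwarz,

$$
\Sigma:=\sum_Q\operatorname{Var}(F_Q(u)\mid\text{data})\ge\kappa_0^2\sum_Q\frac{F_Q(w_Q)^2}{\Gamma_Q}.
$$

The quantity $\Sigma$ depends only on the design.

Let $\hat u$ be any estimator. Given the data, $G=(F_Q(\hat u-u))_Q$ is a Gaussian vector with second moment at least $\Sigma$. Every Gaussian vector, centered or not, satisfies $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$. The Paley–Zygmund inequality therefore gives $\mathbb P(|G|^2\ge\Sigma/2\mid\text{data})\ge1/12$.

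Given the design, the event $\{|G|^2\ge\Sigma/2,\ u\in\mathcal U\}$ thus has probability at least $1/24$. So the worst-case risk of $\hat u$ is at least a constant times $\mathbb E[|G|^21_{u\in\mathcal U}]\ge\mathbb E\Sigma/48$. Finally, Cauchy–Schwarz gives $\mathbb E[F_Q(w_Q)^2/\Gamma_Q]\ge(\mathbb EF_Q(w_Q))^2/\mathbb E\Gamma_Q$. ∎

**Lemma C.5.** *On blocks with $L\ge1$, we have $V(K,L)=\min_{c\in\mathcal C}\nu_c(L/K^2)^{3-2p_c}K^{d+8-2k_c}$. For real $K_0>0$ and $0<\tau\le1$,*

$$
\sum_{K\le K_0}\ \sum_{1\le L\le\tau K^2}V(K,L)\lesssim\min_{c\in\mathcal C}\nu_c\,\tau^{3-2p_c}K_0^{d+8-2k_c}.
$$

*Proof.* The identity restates the definition of $V$ for $L\le K^2$. For each $c\in\mathcal C$ both exponents are positive, so both dyadic sums are geometric. ∎
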